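# TREKSEP: Conditional Independence and Rank Constraints in Score-based Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based causal discovery needs differentiable functions whose zeros are the admissible graphs. Bleile, Lumpp and Drton (2026) constructed such a function for marginal independence, the power-series trek (PSTrek) constraint, and proved it invex. We extend both results to arbitrary collections of trek separation statements. These express every conditional independence and every rank constraint on a covariance submatrix that a directed acyclic graph entails. Our constraint is defined for all weight matrices and is computable in polynomial time, whatever the size of the separators. Its gradient is 9-Lipschitz, it approximates the squared distance to the feasible set within a factor $4d$ on $d$ nodes, and it satisfies a global Polyak–Łojasiewicz inequality. These guarantees improve on PSTrek already for marginal independence. We also give an explicit polynomial constraint that is exact, invex and computable in polynomial time. Finally, we prove that non-negative power series need $d^{\Omega(r)}$ operations for separators of size $r$, so a different construction is necessary.

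**Keywords:** Causal discovery, conditional independence, prior knowledge, rank constraints, trek separation

## 1 Introduction

Continuous methods for structure learning optimize a score over weighted adjacency matrices and express graphical requirements through penalties (Zheng et al., 2018; Bello et al., 2022). Bleile et al. (2026) added known marginal independencies to this framework. They prove that their PSTrek constraint is continuously differentiable on its convergence domain and vanishes exactly when the supplied pairs are joined by no trek. They also prove that it is *invex*, meaning that all of its stationary points are global minimizers.

Marginal independence is the simplest constraint that a graph can impose on a covariance matrix. Earlier studies may also have established a conditional independence, or a vanishing tetrad that indicates a single common factor. In linear Gaussian models, each such statement says that a block $\Sigma_{A,B}$ has rank at most $r$. Its graphical counterpart is trek separation, and PSTrek covers the case $r=0$.

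Taking minors of the PSTrek matrix does not handle $r>0$. Give weight one to the four edges from $A=\{1,2\}$ to $B=\{3,4\}$. The $(A,B)$ block of the PSTrek matrix then has rank one, although no single node separates $A$ from $B$. Squaring the weights prevents cancellation in a sum of treks, but not in a determinant.

We treat all values of $r$. Our main construction, the *cover constraint*, extends the characterization theorem of Bleile et al. (2026) to all trek separations and sharpens it to a two-sided distance estimate (Theorem 3). It also strengthens their invexity theorem to a global Polyak–Łojasiewicz (PL) inequality (Theorem 4). As a consequence, approximate stationary points of the penalized score approach feasibility at an explicit rate (Proposition 5). A second construction is a polynomial (Theorem 7), and Theorem 8 shows that the power-series approach cannot be extended efficiently. Table 1 compares the constraints.

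| Constraint | Ranks | Smoothness for $\phi(x)=x^2$ | Landscape | Evaluation |
|---|---|---|---|---|
| PSTrek (Bleile et al., 2026) | $r=0$ | analytic on its domain | invex | $O(d^3)$ |
| Cover constraint | all $r$ | 9-Lipschitz gradient | global PL | polynomial |
| Determinantal constraint | all $r$ | polynomial | invex | polynomial |

*Table 1: Differentiable constraints for trek separation.*

### 1.1 Related Work

Trek separation is due to Sullivant et al. (2010). The closest work to ours is Bleile et al. (2026), which builds on the binary trek matrix of Deligeorgaki et al. (2024). Differentiable constraints are also available for ancestral relations (Ban et al., 2025), and Zhou et al. (2025) give differentiable $d$-separation scores with at most one conditioning variable. Kook and Mogensen (2026) encode $d$-separation in integer programs. A single $d$-separation statement is a reachability question (Shachter, 1998), and hence within the reach of sums over walks. General trek separation is a flow question. We know of no earlier exact differentiable constraint for it that can be evaluated in polynomial time.

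Our proofs borrow from three other areas.

- The cover constraint is a variant of the modulus of a family of subgraphs, whose dependence on positive edge weights is studied by Albin et al. (2019). We need estimates that remain uniform when weights vanish. The threshold rounding in our distance estimate is standard for covering programs.
- The determinantal constraint rests on the block-matrix criterion for bipartite matching of Chatterjee et al. (2026), simplified by Kopparty and Saraf (2026). The Wronskian argument in Lemma 10 is adapted from their work.
- The lower bound uses the approximation method of Razborov (1985), the density-restoring partition of Göös et al. (2017), and the spreadness idea behind robust sunflowers (Rossman, 2014; Alweiss et al., 2021). The matching lower bound of Cavalar et al. (2025) implies a cost of $2^{r^{1/3-o(1)}}$ in our setting. Unlike Theorem 8, it does not exclude a cost of the form $f(r)\,d^{O(1)}$.

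## 2 Preliminaries

### 2.1 Graphical Concepts

Let $G$ be a directed graph on $V=[d]$, possibly with cycles. A *trek* from $a$ to $b$ is a pair $(\pi_L,\pi_R)$ of directed walks, possibly of length zero, that start at a common node and end at $a$ and $b$, respectively. A pair of node sets $(C_L,C_R)$ *t-separates* $A$ from $B$ if, for every trek from $A$ to $B$, the walk $\pi_L$ meets $C_L$ or the walk $\pi_R$ meets $C_R$. We write $\kappa_G(A,B)$ for the least value of $|C_L|+|C_R|$ over such pairs.

For $W\in\mathbb R^{d\times d}$, the graph $G_W$ contains the edge $e=(u,v)$ when $W_e\ne0$. Norms, inner products and distances of matrices are Frobenius, and $\circ$ is the entrywise product.

### 2.2 Structural Equation Models and Trek Separation

A linear structural equation model on a directed acyclic graph (DAG) $G$ has covariance $\Sigma=(I-W)^{-\top}\Omega(I-W)^{-1}$, where $G_W\subseteq G$ and $\Omega$ is positive diagonal. Sullivant et al. (2010, Section 2) prove the following.

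- All such covariances satisfy $\operatorname{rank}\Sigma_{A,B}\le r$ if and only if $\kappa_G(A,B)\le r$.
- For disjoint $A,B,C$, the set $C$ $d$-separates $A$ from $B$ if and only if $\kappa_G(A\cup C,B\cup C)\le|C|$.

Prior knowledge that reflects the graph, and not a coincidence of parameters, therefore takes the following form. A *statement* is a triple $(A,B,r)$ with $|A\cap B|\le r<\min\{|A|,|B|\}$, and $G$ *satisfies* it if $\kappa_G(A,B)\le r$. For other values of $r$, this inequality holds in no graph or in every graph. Given a non-empty set $\mathcal S$ of statements, the *feasible set* is
$$\mathcal Z=\{W\in\mathbb R^{d\times d}: G_W\text{ satisfies every statement in }\mathcal S\}.$$
It is a finite union of coordinate subspaces. The NOTREKS information of Bleile et al. (2026) consists of statements $(\{i\},\{j\},0)$.

### 2.3 Power Series Constraints

Following Bleile et al. (2026), call $\phi\in C^1(\mathbb R)$ *admissible* if $\phi(0)=0$ and $\phi>0$ elsewhere. It is *radially admissible* if, in addition, $x\phi'(x)>0$ for $x\ne0$. We apply $\phi$ entrywise.

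Let $f_a(x)=\sum_k a_kx^k$ have non-negative coefficients, with $a_0,\dots,a_d>0$. The PSTrek constraints are the off-diagonal entries of $f_a(\phi(W))^\top f_a(\phi(W))$. The PSTrace constraint $\operatorname{tr}f_a(\phi(W))-a_0d$ vanishes exactly when $G_W$ is a DAG (Nazaret et al., 2024). Both are defined on the open set $\mathcal D$ where the spectral radius of $\phi(W)$ is below the convergence radius of $f_a$. Both are power series in the entries of $\phi(W)$, with non-negative coefficients and no constant term.

## 3 Trek Separation Constraints

### 3.1 Path Characterization

As in Sullivant et al. (2010), define the *doubled graph* $K(G)$ with nodes $v^L,v^R$ for $v\in V$. It has an arc $v^L\to v^R$ for each $v$. Each edge $u\to v$ of $G$ with $u\neq v$ has two *copies* in $K(G)$, namely $v^L\to u^L$ and $u^R\to v^R$.

Loops of $G$ do not affect t-separation, and loop-free treks from $a$ to $b$ are the walks from $a^L$ to $b^R$. By Menger's theorem, $\kappa_G(A,B)$ is the largest number of node-disjoint paths from $A^L$ to $B^R$ in $K(G)$.

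For $(A,B,r)\in\mathcal S$, consider $r+1$ node-disjoint paths from $A^L$ to $B^R$ in the doubled complete graph. Let $N_e\in\{0,1,2\}$ count the copies of $e$ that they use, and call the matrix $N$ a *witness*. A path that uses no copy is a single arc $v^L\to v^R$ with $v\in A\cap B$, and there are at most $r$ of those. Since there are only $2d$ nodes,
$$1\le\sum\nolimits_eN_e\le2d.\tag{1}$$
Menger's theorem now reads as follows.

**Lemma 1 (Witnesses).** *We have $W\in\mathcal Z$ if and only if for every witness $N$ there is an $e$ with $N_e>0$ and $W_e=0$.*

### 3.2 Cover Constraint

To make $W$ feasible, one must delete an edge from every witness. We relax deletion to a fractional choice and charge a strictly convex price for it.

**Definition 2 (Cover constraint).** A *cover* is a matrix $y\in\mathbb R_{\ge0}^{d\times d}$ with $\langle N,y\rangle\ge1$ for every witness $N$. With $\psi(s)=(s+s^2)/2$, the *cover constraint* is
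$$h(W)=\min_{y\text{ a cover}}\ \sum\nolimits_e W_e^2\,\psi(y_e).\tag{2}$$

By (1), the all-ones matrix is a cover. Witnesses are integral, so truncating a cover at $1$ gives a cover. The minimum is therefore attained in $[0,1]^{d\times d}$, and we always choose minimizers there.

**Theorem 3 (Cover characterization of trek separation).** *For every set $\mathcal S$ of statements, the following hold on all of $\mathbb R^{d\times d}$.*

*(i) The function $h$ is continuously differentiable, with $\nabla h(W)=2\,W\circ\psi(y)$ for any minimizer $y$ in (2). The gradient is $9$-Lipschitz.*

*(ii) We have $h(W)=0$ if and only if $G_W$ satisfies every statement in $\mathcal S$. More precisely,*
$$\frac1{4d}\operatorname{dist}(W,\mathcal Z)^2\le h(W)\le\operatorname{dist}(W,\mathcal Z)^2.$$

*(iii) For rational $W$, both $h(W)$ and $\nabla h(W)$ can be computed exactly in time polynomial in $d$, $|\mathcal S|$ and the bit length of $W$.*

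The proof is in Appendix A.1. The constants depend neither on the number of statements nor on their ranks. The same is true in the next result.

**Theorem 4 (PL inequality and invexity).** *For all $W\in\mathbb R^{d\times d}$,*
$$\|\nabla h(W)\|^2\ge\frac{h(W)}{2d}.$$
*From any starting point, the iteration $W^{(t+1)}=W^{(t)}-\frac12\nabla h(W^{(t)})$ converges to a point of $\mathcal Z$, and*
$$h(W^{(t)})\le\Big(1-\frac1{8d}\Big)^t\,h(W^{(0)}).$$
*Moreover, every non-negative linear combination of cover constraints and of PSTrek and PSTrace constraints with radially admissible mappings is invex on its domain.*

The proof is in Appendix A.2. PSTrek satisfies neither the PL inequality nor the lower distance estimate, with any constant. Take $d\geq3$, $\phi(x)=x^2$, the pair $(1,d)$, and the path $1\to\dots\to d$ with all weights equal to $s>0$. The distance to $\mathcal Z$ is $s$. The PSTrek value is $a_0a_{d-1}s^{2d-2}$, and its gradient has norm of order $s^{2d-3}$.

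Bleile et al. (2026) prove asymptotic feasibility for global minimizers of the penalized score, and note that their result does not cover approximate minimization. The next proposition needs only approximate stationarity. It allows an $\ell_1$ term in the score.

**Proposition 5 (Feasibility of approximate stationary points).** *Let $g$ be a PSTrace constraint with $\phi(x)=x^2$, and let $L$ be locally Lipschitz on its domain $\mathcal D$. Suppose that $W\in\mathcal D$, $\mu\geq0$ and a Clarke subgradient $\xi$ of $L$ at $W$ satisfy*
$$\|\mu\xi+\nabla g(W)+\nabla h(W)\|\le\varepsilon.$$
*Then, with $\delta=\mu\|\xi\|+\varepsilon$,*
$$\operatorname{dist}(W,\mathcal Z)\le3d\,\delta\qquad\text{and}\qquad g(W)\le\tfrac12\|W\|\,\delta.$$
*If a sequence of such points stays in a compact subset of $\mathcal D$ while $\mu,\varepsilon\to0$, then the graph of every accumulation point is a DAG satisfying $\mathcal S$.*

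See Appendix A.3 for the proof. The proposition concerns feasibility and makes no claim about global optimality of the score.

**Remark (Second derivatives).** In general, no $C^2$ function satisfies Theorem 3(ii), even with other constants. Take $d=3$ and the statement $(\{1\},\{2\},0)$. A non-negative $C^2$ function with zero set $\mathcal Z$ vanishes along the matrix units $E_{13}$ and $E_{32}$. Its Hessian at $0$ is positive semidefinite and therefore annihilates both. The function is then $o(s^2)$ at $s(E_{13}+E_{32})$, a point at distance $|s|$ from $\mathcal Z$. Wu et al. (2026) study this obstruction for acyclicity constraints.

### 3.3 Determinantal Constraint

If higher derivatives are wanted, exactness, invexity and polynomial-time evaluation can still be kept. Fix a statement $(A,B,r)$ and an admissible $\phi$. Let $X$ be $\phi(W)$ with its diagonal set to zero, let $t=\sum_eX_e$, and put
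$$M=\begin{pmatrix}tI-X^\top&-tI\\0&tI-X\end{pmatrix}.$$
The rows and columns of $M$ correspond to the nodes $1^L,\dots,d^L,1^R,\dots,d^R$, which we number $1,\dots,2d$. Set $D=4d^2$, and for $s>0$ define the scaled Pascal matrix
$$Q_s=\Big[\tbinom{p+q}{p}\,s^{-p-q-1}\Big]_{0\le p,q<D}.$$

**Definition 6 (Determinantal constraint).** Delete the rows $B^R$ and the columns $A^L$ from $M$. Keeping the original numbering, replace each remaining entry $M_{ij}$ by the block $M_{ij}Q_{i+j}$, and call the result $\widehat M$. The *determinantal constraint* $P_{A,B,r}(W)$ is the coefficient of $z^k$ in $\det(I+z\widehat M\widehat M^\top)$, where
$$k=(2d-|A|-|B|+r)D+1.$$

**Theorem 7 (Polynomial characterization of trek separation).** *The function $P_{A,B,r}$ is a non-negative homogeneous polynomial in the entries of $\phi(W)$, and it can be evaluated from them with $d^{O(1)}$ arithmetic operations. For every $W\in\mathbb R^{d\times d}$,*
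$$P_{A,B,r}(W)=0\iff\kappa_{G_W}(A,B)\le r.$$
*If $\phi$ is radially admissible, then every non-negative linear combination of determinantal, PSTrek and PSTrace constraints built from $\phi$ is invex on its domain.*

The proof is in Appendix A.4. The equivalence holds for all weights, and not only for generic ones. Since $\widehat M$ has up to $8d^3$ rows, this construction is mainly of theoretical interest.

### 3.4 The Cost of Power Series

PSTrek has a direct but expensive extension. For $C\subseteq V$, apply $f_a$ to the principal submatrix of $\phi(W)$ on $V\setminus C$, and pad the result with zeros to obtain $F^C\in\mathbb R^{d\times d}$. Consider
$$\prod_{|C_L|+|C_R|=r}\ \sum_{i\in A,\,j\in B}\big((F^{C_L})^\top F^{C_R}\big)_{ij}.\tag{3}$$
Each factor is a weighted sum of the treks that avoid $(C_L,C_R)$. Hence (3) vanishes exactly when $\kappa_{G_W}(A,B)\le r$. It has $\binom{2d}{r}$ factors.

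We show that an exponent linear in $r$ is unavoidable. A *power-series program* starts from the entries of $\phi(W)$ and from non-negative constants. Each step does one of the following.

- It adds or multiplies two earlier values, at cost $1$.
- It applies a series $f_a$ with non-negative coefficients and $a_0,\dots,a_{n-1}>0$ to an $n\times n$ matrix of earlier values, at cost $n^2$.

The program *encodes* a statement if, for all $W$ near $0$, its series converge and its output vanishes exactly when $G_W$ satisfies the statement. PSTrek is such a program, and so is (3), at cost $O\big(\binom{2d}{r}d^3\big)$.

**Theorem 8 (Lower bound for power series).** *Let $d$ exceed an absolute constant, and let $150\le r\le d^{1/100}-1$. Let $A$ and $B$ be disjoint sets of size $r+1$. Every monotone Boolean circuit of fan-in two that decides whether $\kappa_G(A,B)>r$ from the edge indicators of $G$ has more than $d^{r/1000}$ AND gates. This holds even if the circuit is only required to be correct on DAGs. Consequently, every power-series program that encodes $(A,B,r)$ has cost more than $d^{r/1500}$.*

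The proof is in Appendix A.5, and we have not optimized the constants. The terminals in $A$ and $B$ are not paired in advance, so the problem in Theorem 8 is an ordinary maximum-flow problem. The lower bound is caused by the absence of subtraction.

## 4 Conclusion and Outlook

Every collection of trek separation statements has an exact, differentiable and invex penalty that can be evaluated in polynomial time. The cover constraint also controls the distance to feasibility and satisfies a global PL inequality. The determinantal constraint is a polynomial. Non-negative power series cannot reach this generality at polynomial cost.

Our results are theoretical, and we have not measured their effect on structure recovery. Evaluating the cover constraint means solving a quadratic program with $O(|\mathcal S|d^2)$ inequalities, whereas PSTrek handles all marginal statements with one matrix inversion. Warm-started flow solvers are a natural way to narrow this gap. It would also be useful to find a determinantal constraint with much smaller blocks.

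## Appendix A. Proofs and Additional Results

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 3

**(i)** Let $y$ and $y'$ be minimizers at $W$ and $W+U$, respectively. Put $\Gamma=2W\circ\psi(y)$ and $\delta=y'-y$. Using $y$ as a candidate at $W+U$, together with $\psi(y_e)\le1$, gives
$$h(W+U)\le h(W)+\langle\Gamma,U\rangle+\|U\|^2.\tag{4}$$

The covers form a convex set, so optimality of $y$ gives $\sum_eW_e^2\psi'(y_e)\delta_e\ge0$. Since $\psi''=1$, it follows that
$$\sum\nolimits_eW_e^2\psi(y_e')\ge h(W)+\tfrac12\sum\nolimits_eW_e^2\delta_e^2.$$
Expand $h(W+U)=\sum_e(W_e+U_e)^2\psi(y'_e)$ and drop the non-negative terms $U_e^2\psi(y'_e)$. As $\psi$ is $\frac32$-Lipschitz on $[0,1]$, we obtain
$$h(W+U)-h(W)-\langle\Gamma,U\rangle\ \ge\ \sum\nolimits_e\Big(\tfrac12|W_e\delta_e|^2-3|W_e\delta_e||U_e|\Big)\ \ge\ -\tfrac92\|U\|^2.\tag{5}$$
By (4) and (5), $h$ is differentiable with $\nabla h(W)=\Gamma$.

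Now let $p=h+\frac92\|\cdot\|^2$. For all $W$ and $U$,
$$0\le p(W+U)-p(W)-\langle\nabla p(W),U\rangle\le9\|U\|^2.$$
By Nesterov (2004, Theorem 2.1.5), this implies $\|\Delta\|^2\le18\langle\Delta,U\rangle$ for $\Delta=\nabla p(W+U)-\nabla p(W)$. Equivalently, $\|\Delta-9U\|\le9\|U\|$. Since $\Delta-9U=\nabla h(W+U)-\nabla h(W)$, the gradient is $9$-Lipschitz.

**(ii)** Let $Z\in\mathcal Z$. By Lemma 1, the indicator of the zero entries of $Z$ is a cover. Its cost is $\sum_{e:Z_e=0}W_e^2\le\|W-Z\|^2$, which proves the upper bound.

For the lower bound, let $y$ be a minimizer and $R=\{e:y_e\ge1/(2d)\}$. By (1), every witness uses an edge of $R$. Setting the entries of $W$ in $R$ to zero therefore gives a point of $\mathcal Z$. On $R$ we have $\psi(y_e)\ge1/(4d)$, so
$$\operatorname{dist}(W,\mathcal Z)^2\le\sum\nolimits_{e\in R}W_e^2\le4d\,h(W).$$
Since $\mathcal Z$ is closed, it is the zero set of $h$.

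**(iii)** Fix $y\ge0$ and a statement $(A,B,r)$. In the doubled complete graph, give every node capacity one. Give both copies of $e$ cost $y_e$, and all other arcs cost zero. Consider flows of value $r+1$ from $A^L$ to $B^R$. Such flows exist: use the arcs $v^L\to v^R$ for $v\in A\cap B$, and paths $a^L\to a^R\to b^R$ for distinct $a\in A\setminus B$ and distinct $b\in B\setminus A$.

Some minimum-cost flow is integral. It decomposes into disjoint paths and cycles, and the cycles can be dropped. The minimum cost is thus the least value of $\langle N,y\rangle$ over the witnesses of the statement.

By linear programming duality, this cost is at least $1$ if and only if the dual program has a feasible point of value at least $1$. The costs enter the dual only as right-hand sides. The condition is therefore a system of $O(d^2)$ linear inequalities in $y$ and $O(d)$ auxiliary variables.

Imposing these systems for all statements, together with $0\le y\le1$, writes (2) as a convex quadratic program of polynomial size. Such programs with rational data can be solved exactly in polynomial time (Kozlov et al., 1980). Part (i) then gives the gradient. ∎

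### A.2 Proof of Theorem 4

Let $y$ be a minimizer, and let $E_+=\{e:y_e>0\}$. The covers form a polyhedron, so the Karush–Kuhn–Tucker conditions hold. They give multipliers $\lambda_N\ge0$, supported on witnesses with $\langle N,y\rangle=1$, such that
$$W_e^2\psi'(y_e)=\sum\nolimits_N\lambda_NN_e\qquad(e\in E_+).\tag{6}$$
Multiply (6) by $y_e$ and sum. Since $s\psi'(s)\le2\psi(s)$, we get $\sum_N\lambda_N\le2h(W)$. Next, sum (6) itself and use $\psi'\ge\frac12$ and (1):
$$\sum\nolimits_{e\in E_+}W_e^2\le4d\sum\nolimits_N\lambda_N\le8d\,h(W).$$
By the Cauchy–Schwarz inequality,
$$h(W)^2\le\Big(\sum_{e\in E_+}W_e^2\Big)\Big(\sum_eW_e^2\psi(y_e)^2\Big)\le2d\,h(W)\,\|\nabla h(W)\|^2.$$
This is the PL inequality.

Taking $U=-\frac12\nabla h(W)$ in (4) yields
$$h(W+U)\le h(W)-\tfrac14\|\nabla h(W)\|^2\le\Big(1-\frac1{8d}\Big)h(W).$$
The step multiplies each entry $W_e$ by $1-\psi(y_e)\in[0,1]$. Hence the iterates converge, and $h$ vanishes at their limit.

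Finally, let $F=\sum_iF_i$ be a combination as in the theorem, with the coefficients absorbed into the summands. For a cover constraint, $\partial_eF_i$ is a non-negative multiple of $W_e$. For a PSTrek or PSTrace constraint, it is a non-negative multiple of $\phi'(W_e)$, which has the sign of $W_e$. Thus no cancellation occurs in any coordinate, and
$$\|\nabla F_i(W)\|\le\|\nabla F(W)\|\quad\text{for all }i.\tag{7}$$
A stationary point of $F$ is therefore stationary for every $F_i$. Each $F_i$ vanishes there, by the PL inequality or by the invexity theorem of Bleile et al. (2026). As $F\geq0$, the point is a global minimizer. ∎

### A.3 Proof of Proposition 5

We have $\|\nabla g(W)+\nabla h(W)\|\le\delta$. By (7), each of the two gradients has norm at most $\delta$. Theorems 3 and 4 give
$$\operatorname{dist}(W,\mathcal Z)^2\le4d\,h(W)\le8d^2\delta^2.$$
Every monomial of $g$ is non-negative and has degree at least two in $W$. Hence $2g(W)\le\langle\nabla g(W),W\rangle\le\delta\|W\|$.

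On a compact subset of $\mathcal D$, the subgradients of $L$ are bounded, so $\delta\to0$ along the sequence. Every accumulation point thus lies in $\mathcal Z$ and is a zero of $g$. ∎

### A.4 Proof of Theorem 7

The *term rank* of a matrix is the largest number of non-zero entries in distinct rows and columns. By König's theorem, it equals the least number of rows and columns that contain all non-zero entries. The first lemma is the standard reduction from disjoint paths to matchings.

**Lemma 9.** *If $X\ne0$, then $M$ without the rows $B^R$ and the columns $A^L$ has term rank $2d-|A|-|B|+\kappa$, where $\kappa=\kappa_{G_W}(A,B)$.*

*Proof.* The non-zero entries of $M$ are its diagonal entries and the arcs of $K(G_W)$. Take $\kappa$ disjoint paths from $A^L$ to $B^R$, shortened so that they meet these two sets only at their ends. Select the arcs of the paths. Also select the diagonal entry of every node that lies neither on a path nor in $A^L\cup B^R$. This gives $2d-|A|-|B|+\kappa$ undeleted entries in distinct rows and columns.

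Conversely, let $C$ be a set of $\kappa$ nodes that separates $A^L$ from $B^R$. Let $R$ be the set of nodes reachable from $A^L\setminus C$ after removing $C$, and let $R'$ be the complement of $R\cup C$. Then $A^L\subseteq R\cup C$ and $B^R\subseteq R'\cup C$, and $M$ vanishes on $R\times R'$. The rows $(R'\cup C)\setminus B^R$ and the columns $(R\cup C)\setminus A^L$ therefore contain all undeleted non-zero entries. Their number is $2d+\kappa-|A|-|B|$. ∎

The second lemma adapts the argument of Chatterjee et al. (2026) and Kopparty and Saraf (2026). We prove the version that we need, with square blocks and arbitrary weights.

**Lemma 10.** *Let $Y$ be a real matrix of term rank $\nu$ whose rows and columns are indexed by sets of positive integers. Then $\widehat Y=[Y_{ij}Q_{i+j}]$ satisfies*
$$\nu D-\nu(\nu-1)\le\operatorname{rank}\widehat Y\le\nu D.$$

*Proof.* The upper bound follows from König's theorem. For the lower bound, pass to a $\nu\times\nu$ submatrix whose non-zero entries contain a perfect matching. Suppose that the kernel of its lift $\widehat Y$ has dimension greater than $\nu(\nu-1)$.

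To a vector $(c_{jq})$, associate the rational functions
$$g_j(z)=\sum_{q=0}^{D-1}c_{jq}(z+j)^{-q-1},\qquad H_i=\sum\nolimits_jY_{ij}g_j.$$
The coefficient of $(z-i)^p$ in the expansion of $(z+j)^{-q-1}$ at $i$ is $(-1)^p(Q_{i+j})_{pq}$. So $c$ lies in the kernel exactly when every $H_i$ vanishes to order at least $D$ at $i$. Imposing $\nu-1$ further linear conditions for each row, we find $c\ne0$ for which all these orders are at least $D+\nu-1$.

Let $J=\{j:g_j\ne0\}$ and $s=|J|\geq1$. The functions $g_j$ with $j\in J$ have distinct poles and are therefore linearly independent. Their Wronskian is thus a non-zero rational function. Its only poles are the points $-j$ with $j\in J$, each of order at most $D+s-1$.

The span of the $g_j$ has a basis whose elements vanish at infinity to distinct positive orders, and each differentiation raises such an order by one. The Wronskian therefore vanishes at infinity to order at least
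$$(1+\dots+s)+(0+\dots+(s-1))=s^2.$$
Hence it has at most $s(D+s-1)-s^2=s(D-1)$ finite zeros, counted with multiplicity.

Now let $i$ be one of the $s$ rows matched to a column $j\in J$. Replacing $g_j$ by $H_i$ multiplies the Wronskian by $Y_{ij}\ne0$. The Wronskian thus vanishes at $i$ to order at least $D+\nu-1-(s-1)\ge D$. This gives at least $sD$ finite zeros, a contradiction. ∎

*Proof of Theorem 7.* By the Cauchy–Binet formula, $P=P_{A,B,r}$ is the sum of the squared $k\times k$ minors of $\widehat M$. Since $\widehat M$ is linear in $X$, the polynomial $P$ is homogeneous of degree $2k$ in $X$. Up to sign, it is a coefficient of the characteristic polynomial of a matrix of order at most $8d^3$. It can therefore be evaluated with $d^{O(1)}$ operations.

We have $P(W)=0$ exactly when $\operatorname{rank}\widehat M\le(2d-|A|-|B|+r)D$. Suppose that $X\ne0$, and let $\nu\le2d$ be the term rank in Lemma 9. Since $\nu(\nu-1)<D$, Lemma 10 gives
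$$(\nu-1)D<\operatorname{rank}\widehat M\le\nu D.$$
Hence $P(W)=0$ if and only if $\kappa\le r$. If $X=0$, then $P(W)=0$ and $\kappa=|A\cap B|\le r$.

For invexity, fix $W$. Put $U_e=\phi(W_e)/\phi'(W_e)$ when $W_e\ne0$, and $U_e=0$ otherwise. Differentiation at $W$ in the direction $U$ multiplies each monomial in the entries of $\phi(W)$ by its degree. Thus $\langle\nabla P(W),U\rangle=2kP(W)$, and $\langle\nabla F(W),U\rangle\ge F(W)$ for every PSTrek or PSTrace constraint $F$. The last inequality then holds for every non-negative combination $F$ of these functions. So $\nabla F(W)=0$ implies $F(W)=0$. ∎

### A.5 Proof of Theorem 8

We first deduce the second assertion from the first. In a power-series program of cost $S$, replace each value by the indicator that it is positive. Addition becomes OR and multiplication becomes AND. A series applied to an $n\times n$ matrix becomes reflexive transitive closure, which Warshall's algorithm computes with at most $n^3$ AND gates. Every graph is $G_W$ for some $W$ near $0$. We thus obtain a monotone circuit for $\kappa_G(A,B)>r$ with at most $S^{3/2}$ AND gates.

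For the first assertion, set
$$k=r+1,\quad w=\lfloor r/150\rfloor,\quad T=\lceil d^{1/10}\rceil,\quad m=T^8,\quad n=T^9,\quad\varepsilon=T^{-43w}.$$
Then $k\le T^{1/10}$ and $w\ge r/300$. All estimates below hold once $T$ exceeds an absolute constant. We show that more than $T^{3w}\ge d^{r/1000}$ AND gates are needed.

#### A.5.1 Test graphs and terms

Identify $n$ nodes outside $A\cup B$ with the grid $\Gamma=[T]\times[m]$. Regard $A$ as layer $0$, the set $\{t\}\times[m]$ as layer $t$, and $B$ as layer $T+1$. We use only edges from one layer to the next, so all graphs below are DAGs.

*Accepted graphs.* An array $x\in[m]^{k\times T}$ describes $k$ paths. Path $j$ runs from the $j$th node of $A$ through the nodes $(t,x_{jt})$ to the $j$th node of $B$. We write $x_J$ for the paths with indices in $J\subseteq[k]$, and call $x_J$ *disjoint* if these paths share no node. If $x$ is disjoint, the union of its paths has $\kappa(A,B)>r$. A uniform $x$ is disjoint with probability at least $1-k^2T/m\geq1-T^{-6}$.

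*Rejected graphs.* Draw $\omega=(c,\beta)$ uniformly from $\Gamma^r\times\{0,1\}^\Gamma$. Call the entries of $c$ *cut nodes* and the values of $\beta$ *labels*. Give the nodes of $A$ label $0$ and those of $B$ label $1$. The graph $G_\omega$ contains every edge from one layer to the next, except for edges from label $0$ to label $1$ in which neither end is a cut node.

Every trek from $A$ to $B$ in $G_\omega$ is a directed path, because the nodes of $A$ have no parents. Such a path passes from label $0$ to label $1$ and so contains a cut node. Hence $\kappa_{G_\omega}(A,B)\le r$.

*Terms.* Events below are sets of values of $\omega$. A *term* is a non-empty event defined by at most $w$ conditions of the form "$v$ is a cut node" and at most $2w$ conditions of the form "$\beta(v)=b$". There are at most $(3n)^{3w}\le T^{28w}$ terms. Each has probability at least $(4n)^{-w}\ge T^{-10w}$.

An event $F$ is *closed* if it contains every term $\tau$ with $\mathbb P(\tau\setminus F)\le\varepsilon$. Adding offending terms one at a time enlarges any event to a closed one. This increases its probability by at most $T^{28w}\varepsilon=T^{-15w}$.

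For disjoint $x_J$ and $\theta\in[T]^J$, let $E(x_J,\theta)$ be the event that the following hold for each $j\in J$:

- the node of path $j$ in layer $\theta_j$ is a cut node;
- its earlier nodes have label $0$, and its later nodes have label $1$.

We say that $x_J$ *certifies* $F$ if for every $\theta\in[T]^J$ there is a term $\tau$ with $E(x_J,\theta)\subseteq\tau\subseteq F$.

**Lemma 11 (Reducing the number of paths).** *Let $F$ be closed and $|J|\le2w$. Let $\mathcal X$ be the set of disjoint $x_J$ such that $E(x_J,\theta)\subseteq F$ for all $\theta$, but no $x_{J'}$ with $J'\subseteq J$ and $|J'|\le w$ certifies $F$. Then $\mathcal X$ has density less than $2m^{-w/2}$ in $[m]^{J\times T}$.*

#### A.5.2 The circuit lower bound

We deduce the theorem from Lemma 11. Suppose that a circuit with at most $T^{3w}$ AND gates is correct on both kinds of test graphs. Assign an event $F_g$ to each gate $g$ as follows.

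- For an input or a constant, take the event that it equals $1$ on $G_\omega$.
- For an OR gate, take the union of the events of its inputs.
- For an AND gate, take their intersection and enlarge it to a closed event as above.

The circuit rejects every $G_\omega$. Each point in the event of the output gate was therefore added during some enlargement. This event has probability at most $T^{3w}T^{-15w}<T^{-10w}$, so it contains no term.

There are at most $(k+1)^{2w}\le T^{w/2}$ sets $J$ with $|J|\le2w$. By Lemma 11, a uniform $x$ has $x_J\in\mathcal X$ for some AND gate and some such $J$ with probability at most
$$T^{3w}\cdot T^{w/2}\cdot2T^{-4w}<\tfrac12.$$
Fix a disjoint $x$ for which this never happens. We claim that whenever a gate $g$ equals $1$ on the graph of $x$, some $x_J$ with $|J|\le w$ certifies $F_g$.

For the constant $1$, take $J=\emptyset$. For an input edge on path $j$, take $J=\{j\}$. If $\theta_j$ is the layer of an end of the edge, use the term which says that this end is a cut node. Otherwise both ends receive the same label, and we use the term that prescribes these labels. The claim passes through OR gates at once.

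At an AND gate, let $J$ be the union of the two sets that certify the events of its inputs. Then $|J|\le2w$ and $E(x_J,\theta)\subseteq F_g$ for all $\theta$. Since $x_J\notin\mathcal X$, the claim follows.

Applied to the output gate, the claim shows that its event contains a term. This is a contradiction. ∎

#### A.5.3 Proof of Lemma 11

Suppose that $\mathcal X$ has density at least $2m^{-w/2}$. We construct a term $\tau\not\subseteq F$ with $\mathbb P(\tau\setminus F)\le\varepsilon$, which contradicts closedness. In this proof we write $x$ for $x_J$.

**Step 1: Choosing a few paths.** Start with $\mathcal X'=\mathcal X$, and repeat the following while $\mathcal X'$ has density at least $m^{-w/2}$. Choose an inclusion-maximal $J'\subseteq J$ for which some value $\xi$ satisfies
$$\mathbb P_{x\in\mathcal X'}(x_{J'}=\xi)\ge m^{|J'|/2}\,m^{-T|J'|}.$$
The empty set qualifies. The left side is at most $m^{w/2}m^{-T|J'|}$, so $|J'|\le w$.

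Let $\nu_\xi$ be the uniform distribution on $\{x\in\mathcal X':x_{J'}=\xi\}$. By maximality, its marginal on any $I\subseteq J\setminus J'$ is pointwise at most $m^{|I|/2}$ times the uniform distribution. Remove the support of $\nu_\xi$ from $\mathcal X'$.

The removed sets have total density at least $m^{-w/2}$, and $J$ has at most $4^w$ subsets. So for one set $J'$, which we now fix, the values $\xi$ that occurred with it form a set $\mathcal Q\subseteq[m]^{J'\times T}$ of density at least $4^{-w}m^{-w/2}$.

**Step 2: Choosing the term.** No $\xi\in\mathcal Q$ certifies $F$. Each therefore has a $\theta\in[T]^{J'}$ for which no term lies between $E(\xi,\theta)$ and $F$. Fix the most frequent $\theta$, and keep only the corresponding $\xi$. They have density at least $(4T)^{-w}m^{-w/2}\ge m^{-w}$.

Fix values for the coordinates $(j,\theta_j)$, $j\in J'$, so that the relative density in the resulting subcube is still at least $m^{-w}$. Then choose a maximal set $R$ of further coordinates on which a fraction at least $m^{-|R|/2}$ of the remaining $\xi$ agree, and fix these values too. That fraction is at most $m^{w-|R|}$, so $|R|\le2w$.

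Let $\alpha$ be the uniform distribution on the $\xi$ that are left. By maximality of $R$, any $s$ unfixed coordinates take prescribed values with $\alpha$-probability at most $m^{-s/2}$.

Let $\tau$ consist of those conditions of $E(\xi,\theta)$ that concern the fixed coordinates. It is the same term for all $\xi$ in the support of $\alpha$, and it contains $E(\xi,\theta)$. Hence $\tau\not\subseteq F$.

The term $\tau$ is a union of at most $r^{|J'|}$ events, each of which also specifies, for every cut node required by $\tau$, one entry of $c$ that equals it. Their probabilities sum to at most $(r/n)^{|J'|}\le1$. It thus suffices to condition on one of them and to show that $F$ fails with conditional probability at most $\varepsilon$. The other $r-|J'|$ entries of $c$, and all labels not fixed by $\tau$, remain independent and uniform.

**Step 3: Routing the other paths through cut nodes.** We reveal the remaining entries of $c$ one at a time and maintain a probability distribution $\nu$ on $\mathcal X$. Initially, $\nu$ draws $\xi\sim\alpha$ and then $x\sim\nu_\xi$.

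During the process, some paths $j\in J\setminus J'$ become *routed*. A routed path is assigned a revealed cut node, whose layer we call $\theta_j$, and its coordinate $(j,\theta_j)$ counts as fixed. Let $u_j$ be the uniform distribution on all paths if $j$ is unrouted, and on the paths through its cut node if $j$ is routed. With $q$ paths routed, we maintain the pointwise bounds
$$\nu_{J'\cup I}\le(1-1/k)^{-q}\;m^{|I|/2}\;\alpha\otimes\bigotimes_{j\in I}u_j\qquad\text{for all }I\subseteq J\setminus J',\tag{8}$$
where $\nu_{J'\cup I}$ denotes a marginal. They hold initially by Step 1. Since $q\le2w\le k/2$, we always have $(1-1/k)^{-q}\le2$.

Choose an unrouted path $j$, and let $(t,v)$ be the next entry of $c$. Write $x_{-j}$ for the other paths in $J$. Put $p=\nu(x_{jt}=v\mid x_{-j})$ and
$$\tilde\nu(x)=\nu(x)\,\mathbf 1\{x_{jt}=v\}\,\min\{m,1/p\}.$$
The marginal of $\tilde\nu$ on $x_{-j}$ is that of $\nu$ multiplied by $\min\{mp,1\}$. So $\tilde\nu$ satisfies (8) for all $I$ that omit $j$.

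Also $\tilde\nu\le m\mathbf 1\{x_{jt}=v\}\,\nu$, and $m\mathbf 1\{x_{jt}=v\}\,u_j$ is the uniform distribution on the paths through $(t,v)$. So $\tilde\nu$ satisfies (8), with the updated $u_j$, for all $I$ that contain $j$.

If $\tilde\nu$ has mass at least $1-1/k$, we route $j$ through $(t,v)$ and replace $\nu$ by the normalization of $\tilde\nu$. This preserves (8). Otherwise the attempt *fails*, and nothing changes.

We bound the probability of failure. The missing mass of $\tilde\nu$ is $\mathbb E_\nu(1-mp)_+$. Its average over $v$ is the expected total variation distance between the conditional law of $x_{jt}$ given $x_{-j}$ and the uniform law on $[m]$. By superadditivity and the chain rule for relative entropy, and by (8) with $I=J\setminus J'$,
$$\sum_{t=1}^T\mathbb E_\nu\,\mathrm{KL}\big(\nu(x_{jt}\mid x_{-j})\,\big\|\,\mathrm{Unif}[m]\big)\le\mathrm{KL}\Big(\nu\,\Big\|\,\alpha\otimes\bigotimes_{i\in J\setminus J'}u_i\Big)\le\ln(2m^w).$$
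The inequalities of Pinsker, Jensen and Markov now show that, given the past, an attempt fails with probability at most
$$k\sqrt{\frac{\ln(2m^w)}{2T}}=O\big(T^{-0.35}\sqrt{\ln T}\big)\le T^{-1/3}.$$
If some path is still unrouted at the end, then at least $r-2w$ attempts have failed. This has probability at most $2^rT^{-(r-2w)/3}$, which is at most $\varepsilon/2$ because $(r-2w)/3-43w\ge19r/450$.

**Step 4: Matching the labels.** Fix a value of $c$ for which all paths in $J\setminus J'$ are routed. Then $\theta$ is defined on all of $J$. For every $x$ in the support of $\nu$, the conditions of $E(x,\theta)$ at the fixed coordinates hold. These include all conditions on cut nodes.

The remaining conditions form a set $\Lambda(x)$ of node–label pairs, whose size $\ell\le kT$ does not depend on $x$. Since $x$ is disjoint, these pairs concern distinct nodes, none of which is labelled by $\tau$. If $\beta$ agrees with some $\Lambda(x)$, then $\omega\in E(x,\theta)\subseteq F$.

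Consider any $s\ge1$ unfixed coordinates, and apply (8) with $I$ the set of paths outside $J'$ that they touch. Together with Step 2, this shows that they take prescribed values with $\nu$-probability at most $2m^{-s/2}$. Each node could lie on any of at most $k$ paths. So a given set of $s$ pairs is contained in $\Lambda(x)$ with probability at most $\sigma^s$, where $\sigma=2k/T^4$.

Select each node–label pair independently with probability $\pi=1/(2T)$, and let
$$Z=\pi^{-\ell}\,\nu\{x:\text{all pairs of }\Lambda(x)\text{ are selected}\}.$$
Then $\mathbb EZ=1$. For independent $x,x'\sim\nu$, summing over the possible intersections gives
$$\mathbb EZ^2=\mathbb E\,\pi^{-|\Lambda(x)\cap\Lambda(x')|}\le(1+\sigma/\pi)^\ell\le e^{4k^2/T^2}\le2.$$
Hence some $\Lambda(x)$ is entirely selected with probability at least $1/2$. The union of $T$ independent selections includes the pairs independently, each with probability at most $1/2$. So a selection at rate $1/2$ contains some $\Lambda(x)$ with probability at least $1-2^{-T}$.

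Finally, at one node after another, replace the two independent selections by exactly one uniformly chosen label. No $\Lambda(x)$ contains both labels of a node. Given the choices at all other nodes, success therefore either does not depend on this node, or requires one particular label, or requires at least one of the two labels. The replacement does not decrease the probability of success in any of these cases.

Thus $\beta$ agrees with some $\Lambda(x)$ except with probability $2^{-T}\le\varepsilon/2$. Together with Step 3, this gives $\mathbb P(\tau\setminus F)\le\varepsilon$, as required. ∎
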